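# The speedy ball walk on Lipschitz images of convex bodies: the optimal conductance constant for small steps, and a bound for every step size

Claude

*Autonomous unpublished manuscript*

Let $d\ge2$ and $r>0$. Write $\nu$ for Lebesgue measure and $B(x,r)$ for a closed ball. Our state space is a compact set $\Omega\subset\mathbb R^d$ on which the *local conductance*

$$\ell_r(x):=\frac{\nu(\Omega\cap B(x,r))}{\nu(B(x,r))}$$

is positive. The main example is the $\sigma$-expansion $\mathcal C_\sigma=\mathcal C+B(0,\sigma)$ of a compact set $\mathcal C$. The *speedy $r$-ball walk* has transition kernel and stationary law

$$\widetilde P(x;S):=\frac{\nu(S\cap B(x,r))}{\nu(\Omega\cap B(x,r))},\qquad \pi(S):=\frac{\int_S\ell_r}{\int_\Omega\ell_r}\qquad(S\subset\Omega\text{ Borel}).$$

We study its *conductance profile*

$$\widetilde\Phi(t):=\inf_{0<\pi(S)\le t}\frac{1}{\pi(S)}\int_S\widetilde P(x;\Omega\setminus S)\,d\pi(x)\qquad(0<t\le 1/2).$$

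Throughout, $Z$ is uniform on $B(0,r)$, $\nu_d$ is the volume of the unit ball, and

$$\rho:=\frac r{\sqrt{d+2}},\qquad a:=\frac{r\sqrt{d+2}}{\sigma},\qquad \kappa_d:=\frac{\nu_{d-1}}{(d+1)\nu_d}.$$

Thus $\mathbb EZ_1^2=\rho^2$ and $\mathbb E(Z_1)_+=\kappa_dr$. The letters $c,C$ denote positive universal constants.

## 1 Conductance over $\mathcal C_\sigma$

We work under the embedding condition of [1, 2], as used by Green [5].

**Assumption 1** (Embedding)**.** *There are a convex body $K\subset\mathbb R^d$, of diameter $D_K$, and an $L$-Lipschitz surjection $g:K\to\Omega$ such that $\nu(g^{-1}(A))=\nu(A)$ for all Borel $A\subset\Omega$.*

For $\Omega=\mathcal C_\sigma$ satisfying this assumption, Theorem 1 of [5] states that

$$\widetilde\Phi(t)\ge \frac{r}{2^{12}LD_K\sqrt d}\qquad\text{if } r<2\sigma/\sqrt d.\tag{1}$$

Bounds of this order, again for $r=O(\sigma/\sqrt d)$, underlie the analysis of local spectral clustering in [6]. We find the optimal constant in (1) as $a\to0$, for each $t$. We also remove the restriction on $r$.

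The body $K$ enters through

$$h_K(t):=\inf_{A\subset K}\frac{\operatorname{Per}(A;\operatorname{int}K)}{\min\{\nu(A),\nu(K\setminus A),t\nu(K)\}},$$

where sets with zero denominator are excluded. Put

$$\psi_d(u,t):=\frac d{1-u}\Big[\Big(u+\frac{1-u}t\Big)^{1/d}-u^{1/d}\Big],\qquad \Psi_d(t):=\inf_{0<u<1}\psi_d(u,t).$$

An inequality of Milman [11] gives $h_K(t)\ge\Psi_d(t)/D_K$ (Lemma 1). By Lemma 8, $\Psi_d(t)\ge\Psi_d(1/2)=2$ and $\Psi_d(t)\ge1+\log(1/t)$. To describe large steps, let

$$b(x):=\begin{cases}\sqrt{1-x^2/4},&x\le\sqrt2,\\ 1/x,&x>\sqrt2,\end{cases}\qquad M(x):=1+\sqrt d\min\{x,1\},\qquad \Lambda(x):=\frac{b(x)^{d-1}}{M(x)}.$$

**Theorem 1.** *Let $\Omega=\mathcal C_\sigma$ satisfy Assumption 1, let $0<t\le1/2$, and let $0<H\le h_K(t)/L$.*

*(a) There is a universal $a_0>0$ such that, if $a\le a_0$,*

$$\frac1{\widetilde\Phi(t)}\le\frac{1+C\sqrt a\log(1/a)}{\kappa_d\,rH}+C\sqrt{\frac{\log(1/a)}a},\tag{2}$$

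*and consequently*

$$\widetilde\Phi(t)\ge\Big(1-Ct^{-1/d}\sqrt a\log\frac1a\Big)\,\kappa_d\Psi_d(t)\,\frac r{LD_K}.\tag{3}$$

*(b) For every $r>0$,*

$$\widetilde\Phi(t)\ge c\,\Lambda(r/\sigma)\min\Big\{1,\frac{\rho H}{M(r/\sigma)}\Big\}.$$

*(c) If $r\le2\sigma/\sqrt d$, then $\widetilde\Phi(t)\ge\frac1{180}\min\{1,\rho H\}$. In particular, (1) holds with $2^7$ in place of $2^{12}$.*

At $t=1/2$ and as $a\to0$, (3) replaces the factor $2^{-12}$ in (1) by $2\kappa_d\sqrt d$, which tends to $\sqrt{2/\pi}$ as $d\to\infty$. The error is uniform in the dimension and in the shape of $\mathcal C_\sigma$.

Part (b) comes from a statement in which $\Omega$ need not be an expansion. It uses the local conductance at the slightly smaller radius $r_-:=r\sqrt{d/(d+2)}$.

**Theorem 2.** *Let $\Omega$ satisfy Assumption 1, with $\ell_{r_-}\ge\lambda>0$ on $\Omega$. Then for $0<t\le1/2$ and $0<H\le h_K(t)/L$,*

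$$\widetilde\Phi(t)\ge\frac\lambda{44}\min\{1,H\delta_\lambda\},\qquad \delta_\lambda:=\frac{\rho}{\sqrt{\min\{1+2\log(2/\lambda),\,d+2\}}}.$$

To measure how much these bounds lose, fix $d,r,\sigma,L,t$ and set

$$\Phi^*:=\lim_{D\to\infty}\ \inf\ \frac{LD_K}{r}\,\widetilde\Phi(t).$$

The infimum runs over $\sigma$-expansions satisfying Assumption 1 with constant $L$ and $D_K\ge D$.

**Theorem 3.** *(a) For all $L\ge1$, $\ \Phi^*\le\kappa_d\Psi_d(t)$.*

*(b) If $L\ge2$ and $r\le\sigma$, then*

$$\Phi^*\le C\,\frac{\Psi_d(t)}{\sqrt d}\cdot\frac{\Lambda(r/\sigma)}{\Lambda(r/(L\sigma))}.$$

*If $L\ge2$ and $r>\sigma$, the same holds with $Cd^{5/2}$ in place of $C$.*

*(c) For every sufficiently small $\lambda$ and every $d\ge d_0(\lambda)$, there are $\Omega,K,L$ satisfying the hypotheses of Theorem 2 with*

$$\widetilde\Phi(1/2)\le \frac{C\lambda}{\sqrt{\log(1/\lambda)}}\cdot\frac{\rho}{LD_K}.$$

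By part (a), the constant $\kappa_d\Psi_d(t)$ in (3) is optimal for every $d$, $t$ and $L\ge1$. By part (c), the dependence on $\lambda$ in Theorem 2 is optimal in high dimension.

For $L\ge2$ and $r\le\sigma$, Theorems 1(b) and 3(b) place $\sqrt d\,\Phi^*/\Psi_d(t)$ between $ce^{-Ca^2}$ and $Ce^{-ca^2}$. So a bound of the form (1) does require $r=O(\sigma/\sqrt d)$.

If $L\ge\max\{2,a\}$, then $\Lambda(r/(L\sigma))\ge c$, and the two theorems identify the exponential factor $b(r/\sigma)^{d-1}$ at every radius. They still differ by a factor $O(1+a)$ for $r\le\sigma$, and $O(d^3)$ for $r>\sigma$. We do not close this gap.

**Earlier work.** We start from the three-set argument of Lovász and Simonovits [10]. Its usual form loses the square of the local conductance [13, Theorem 5.2], and the proof in [5] loses the fourth power. For convex $\Omega$, Kannan, Lovász and Simonovits [8] need no hypothesis on the local conductance, and [7] gains a logarithm for small sets. Isoperimetric profiles are transferred to conductance profiles in [3]. The recent proof of the Kannan–Lovász–Simonovits conjecture [4] gives $h_K(t)\ge c\|\operatorname{Cov}K\|_{\rm op}^{-1/2}$, which supplies another choice of $H$. Our proofs do not use it.

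Two further steps lead to the optimal constant. First, we integrate the three-set inequality over all thresholds, in the spirit of Neeman's sharp comparison of noise sensitivity and surface area [12]. Second, we move the boundary layer of $\mathcal C_\sigma$, where $\ell_r$ can be near $1/2$, into the region where $\ell_r$ is near $1$. The motion is toward nearest points of $\mathcal C$, as in Kneser's work on parallel sets [9]. The difficulty is to control it at the creases where different balls meet, which Lemma 5 does.

Fix $S$ with $0<\pi(S)\le t$. For $x\in\Omega$, let $q(x)$ be the probability that $x+Z$ lands in whichever of $S$ and $\Omega\setminus S$ does not contain $x$. Define

$$\mathcal Q:=\int_Sq,\qquad N_s:=\{x\in\Omega:q(x)\ge s\},\qquad m(S):=\min\{\nu(S),\nu(\Omega\setminus S),t\nu(\Omega)\}.$$

By the symmetry of $Z$,

$$2\mathcal Q=\int_\Omega q=\int_0^\infty\nu(N_s)\,ds.\tag{4}$$

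The ratio in the definition of $\widetilde\Phi$ equals $\mathcal Q/\int_S\ell_r$. Since $\ell_r\le1$ and $\pi(S)\le t\le 1/2$, we have $\int_S\ell_r\le m(S)$. It therefore suffices to bound $\mathcal Q/m(S)$ from below.

**Lemma 1** (Isoperimetry)**.** *Under Assumption 1, $h_K(t)\ge\Psi_d(t)/D_K$. If $0<H\le h_K(t)/L$, every Lipschitz $G:\mathbb R^d\to[0,1]$ satisfies*

$$m(S)\le\frac1H\int_\Omega|\nabla G|+\int_\Omega|G-\mathbf 1_S|.$$

We measure the overlap of two balls, inside $\Omega$ and in free space respectively, by

$$\mathcal O(x,y):=\frac{\nu(\Omega\cap B(x,r)\cap B(y,r))}{\nu_dr^d},\qquad \omega(\delta):=2\,\mathbb P(Z_1>\delta/2).$$

**Lemma 2** (Separation)**.** *Let $E\subset\Omega$ be Borel and $s,\delta>0$. Suppose $\mathcal O(x,y)\ge2s$ whenever $x,y\in E$ and $|x-y|\le\delta$. Then there is a $\delta^{-1}$-Lipschitz $G:\mathbb R^d\to[0,1]$ with*

$$\int_E|G-\mathbf 1_S|\le\nu(N_s),\qquad\int_E|\nabla G|\le\nu(N_s)/\delta.$$

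**Lemma 3** (One-step overlap)**.** *Let $x,y\in\Omega$ and $|x-y|\le\delta$.*

*(i) $\mathcal O(x,y)\ge\omega(\delta)-(1-\ell_r(x))\ge\ell_r(x)-\delta/(\sqrt{2\pi}\rho)$.*

*(ii) If $\ell_{r_-}(x)\ge\lambda$ and $\delta\le\delta_\lambda$, then $\mathcal O(x,y)\ge\lambda/(2e)$.*

**Lemma 4** (Local conductance)**.** *Let $\Omega$ be a closed connected union of balls of radius $\sigma$, possibly unbounded, and let $x\in\Omega$.*

*(i) If $r\le2\sigma/\sqrt d$, then $\ell_r(x)\ge0.158$.*

*(ii) If $r\le\operatorname{diam}\Omega$, then $\ell_r(x)\ge c\Lambda(r/\sigma)$.*

**Lemma 5** (Inward motion)**.** *Let $\Omega=\mathcal C_\sigma$ and $a\le1/e$. Put $\gamma=\sqrt{a\log(1/a)}$ and $\varepsilon=\gamma/(d+2)$. For all small $\tau>0$ there is a smooth Lipschitz field $v:\mathbb R^d\to\mathbb R^d$, with $|v|\le2\sigma$ on $\Omega$, such that the maps $T_\theta(x)=x+\theta v(x)$, $0\le\theta\le\varepsilon$, satisfy:*

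*(i) $T_\theta$ is injective and $\det DT_\theta\ge(1-\gamma)\max\{1,\|DT_\theta\|_{\rm op}\}$;*

*(ii) $T_\theta(\Omega)\subset\mathcal C_{\sigma+2\tau}$;*

*(iii) $\mathbb P(z+Z\notin\Omega)\le6\gamma$ for every $z\in T_\varepsilon(\Omega)$.*

These lemmas are proved in Section 2, and Theorem 3 in Section 4. When Lemma 2 applies with $E=\Omega$, Lemma 1 gives

$$m(S)\le\Big(1+\frac1{H\delta}\Big)\nu(N_s).\tag{5}$$

*Proof of Theorem 2.* By Lemma 3(ii), (5) holds with $\delta=\delta_\lambda$ and $s=\lambda/(4e)$. By (4), $\nu(N_s)\le2\mathcal Q/s$. Hence $\mathcal Q/m(S)\ge\frac{\lambda}{16e}\min\{1,H\delta_\lambda\}$, and $16e<44$. $\square$

*Proof of Theorem 1(b).* If $r>\operatorname{diam}\Omega$, then $\widetilde P(x;\cdot)=\pi$ and $\widetilde\Phi(t)\ge1/2$. Otherwise, $\Omega=g(K)$ is connected and $\Lambda$ is nonincreasing, so Lemma 4(ii) allows $\lambda=c\Lambda(r/\sigma)$ in Theorem 2. For $r\le\sigma$ we have $1+2\log(2/\lambda)\le CM(r/\sigma)^2$. For $r>\sigma$ we have $d+2\le M(r/\sigma)^2$. In both cases $\delta_\lambda\ge c\rho/M(r/\sigma)$. $\square$

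*Proof of Theorem 1(c).* Let $\ell=0.158$. For $0<s<\ell/2$, Lemmas 3(i) and 4(i) give (5) with $\delta=\sqrt{2\pi}\rho(\ell-2s)\le0.4\rho$. Integrating in $s$ and using (4),

$$\frac{\mathcal Q}{m(S)}\ge\frac{\sqrt{2\pi}\,\ell^2\rho H}{8(1+0.4\rho H)}\ge\frac{\min\{1,\rho H\}}{180}.$$

For the last claim take $H=2/(LD_K)$. Since $LD_K\ge\operatorname{diam}\Omega\ge2\sigma$, we have $\rho H\le1$. Finally, $\rho\ge r/\sqrt{2d}$ and $180/\sqrt2<2^7$. $\square$

*Proof of Theorem 1(a).* Choose $a_0\le1/e$ so that $\eta:=6\gamma\le1/2$ whenever $a\le a_0$. Let $f=\mathbf 1_S$ and $T=T_\varepsilon$. Lemma 5(i), (ii) and a change of variables show that, for bounded Borel $\phi\ge0$,

$$(1-\gamma)\int_\Omega(\phi\circ T_\theta)\max\{1,\|DT_\theta\|_{\rm op}\}\le\int_{\Omega\cap T_\theta(\Omega)}\phi+\nu(\mathcal C_{\sigma+2\tau}\setminus\Omega)\sup\phi.\tag{6}$$

As $\tau\to0$, the sets $\mathcal C_{\sigma+2\tau}$ decrease to $\Omega$. So the last term is $o(1)$ when $\sup\phi$ stays bounded.

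*Step 1: $T$ carries little mass across the cut.* By Lemmas 3(i) and 4(i), Lemma 2 applies with $E=\Omega$, $s=1/20$ and $\delta=\rho/8$. It gives $G_0$ with

$$\int_\Omega|G_0-f|\le40\mathcal Q,\qquad\int_\Omega|\nabla G_0|\le320\mathcal Q/\rho.$$

Preimages of null sets under $T_\theta$ are null, so the chain rule holds for almost every $(x,\theta)$. By (6),

$$\int_\Omega|G_0\circ T-G_0|\le2\sigma\int_0^\varepsilon\!\!\int_\Omega|\nabla G_0|\circ T_\theta\,dx\,d\theta\le C\frac{\varepsilon\sigma}\rho\mathcal Q+o(1).$$

Here $\varepsilon\sigma/\rho=\gamma/a\ge1$. Applying (6) also to $|G_0-f|$, we obtain

$$\int_\Omega|f\circ T-f|\le C_1\frac\gamma a\mathcal Q+o(1)\tag{7}$$

with $C_1$ universal.

*Step 2: separate the cut on the image of $T$.* The function $\omega$ decreases strictly from $1$ to $0$ on $[0,2r]$. For $0<s<(1-\eta)/2$, set $\delta(s)=\omega^{-1}(2s+\eta)$. By Lemmas 5(iii) and 3(i), Lemma 2 applies with $E=\Omega\cap T(\Omega)$ and $\delta=\delta(s)$. For the resulting $G$, (6) gives

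$$\int_\Omega|\nabla(G\circ T)|\le\frac{\nu(N_s)}{(1-\gamma)\delta(s)}+o(1),\qquad\int_\Omega|G\circ T-f\circ T|\le\frac{\nu(N_s)}{1-\gamma}+o(1).$$

Apply Lemma 1 to $G\circ T$, use (7), and let $\tau\to0$. With $m':=m(S)-C_1\gamma\mathcal Q/a$, the result is

$$(1-\gamma)\,m'\,\delta(s)\le\big(H^{-1}+\delta(s)\big)\nu(N_s).\tag{8}$$

*Step 3: integrate over $s$.* By Lemma 6, $\omega^{-1}(y)\le\rho\sqrt{8\log(2/y)}$. Since $\eta\ge6a$, this gives $\delta(s)\le C\rho\sqrt{\log(1/a)}$. Also $\int_0^1\omega^{-1}=\int_0^\infty\omega=4\kappa_dr$ and $\kappa_dr\ge c\rho$. Hence

$$\int_0^{(1-\eta)/2}\delta(s)\,ds=2\kappa_dr-\frac12\int_0^\eta\omega^{-1}\ge2\kappa_dr\big(1-C\sqrt a\log(1/a)\big).$$

Integrate (8) and use (4). After decreasing $a_0$ if necessary,

$$m'\le\Big(\frac{1+C\sqrt a\log(1/a)}{\kappa_drH}+C\sqrt{\log(1/a)}\Big)\mathcal Q,$$

which proves (2).

For (3), take $H=\Psi_d(t)/(LD_K)$. Lemma 8 gives $\Psi_d(t)\le2dt^{-1/d}$, and $LD_K\ge2\sigma$, so $\kappa_drH\le Ca\,t^{-1/d}$. The last term of (2) is therefore at most $C\gamma t^{-1/d}/(\kappa_drH)$, and (3) follows. $\square$

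## 2 Supporting theory

### 2.1 Proof of Lemma 1

We use the following result. The equivalence of perimeter and Minkowski content in this setting is explained in [11, Section 2.2].

**Theorem 4** (Milman [11, Corollary 1.4, Case 3])**.** *Let $K\subset\mathbb R^d$ be a convex body with $C^2$ boundary and diameter at most $D$. If $A\subset K$ and $\min\{\nu(A),\nu(K\setminus A)\}=s\nu(K)$, then*

$$\frac{\operatorname{Per}(A;\operatorname{int}K)}{\nu(K)}\ge\frac dD\inf_{\xi\ge0}\frac{\big(s(\xi+1)^d+(1-s)\xi^d\big)^{(d-1)/d}}{(\xi+1)^d-\xi^d}.$$

The right side is nondecreasing in $s$. The substitution $u=\xi^d/(s(\xi+1)^d+(1-s)\xi^d)$ turns it into $s\Psi_d(s)/D$. As $\Psi_d$ is nonincreasing, it follows that $s\Psi_d(s)\ge\min\{s,t\}\Psi_d(t)$. This proves $h_K(t)\ge\Psi_d(t)/D_K$ for smooth $K$. For general $K$, exhaust it by smooth convex bodies; restricting to these does not increase relative perimeter.

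Because $g$ preserves measure, $G$ is differentiable at $g(x)$ for almost every $x$. Thus $|\nabla(G\circ g)|\le L|\nabla G|\circ g$ almost everywhere. The coarea formula gives

$$L\int_\Omega|\nabla G|\ge\int_K|\nabla(G\circ g)|\ge h_K(t)\int_0^1m(A_s)\,ds,\qquad A_s:=\Omega\cap\{G>s\}.$$

To finish, use $m(A_s)\ge m(S)-\nu(A_s\triangle S)$ and $\int_0^1\nu(A_s\triangle S)\,ds=\int_\Omega|G-\mathbf 1_S|$. $\square$

### 2.2 Proof of Lemma 2

For $x\in S$ and $y\in\Omega\setminus S$ we have $q(x)+q(y)\ge\mathcal O(x,y)$. So the sets $S'=(E\cap S)\setminus N_s$ and $(E\setminus S)\setminus N_s$ are at distance at least $\delta$. Take $G=(1-\operatorname{dist}(\cdot,S')/\delta)_+$, or $G=0$ if $S'$ is empty. On $E\setminus N_s$ we have $G=\mathbf 1_S$, and $\nabla G=0$ wherever the gradient exists. $\square$

### 2.3 Proof of Lemma 3

(i) The set $B(x,r)\cap B(y,r)$ consists of two caps, and fills a fraction $\omega(|x-y|)$ of $B(x,r)$. A fraction $1-\ell_r(x)$ of $B(x,r)$ lies outside $\Omega$. This gives the first inequality. The second follows from the density bound in Lemma 6.

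(ii) Note that $(r_-/r)^d\ge1/e$ and $r^2-r_-^2=2\rho^2$. In particular $r-r_-\ge\rho/\sqrt{d+2}$. Let $w=y-x$. If $|w|\le\rho/\sqrt{d+2}$, then $B(x,r_-)\subset B(y,r)$ and $\mathcal O(x,y)\ge\lambda/e$.

Otherwise $0<|w|\le\beta\rho$, where $\beta^{-2}=1+2\log(2/\lambda)$. Let $U$ be uniform on $B(0,r_-)$. The event $|U-w|>r$ forces $-2U\cdot w>(2-\beta^2)\rho^2$. By Lemma 6, its probability is at most

$$\exp\big(-\tfrac12(\beta^{-1}-\beta/2)^2\big)\le\exp\big(-\tfrac12(\beta^{-2}-1)\big)=\lambda/2.$$

Hence $\mathbb P(x+U\in\Omega\cap B(y,r))\ge\lambda/2$, and $\mathcal O(x,y)\ge\lambda/(2e)$. $\square$

### 2.4 Proof of Lemma 4

The point $x$ lies in a ball $B(\xi,\sigma)\subset\Omega$. The volume of $B(x,r)\cap B(\xi,\sigma)$ is smallest when $|x-\xi|=\sigma$. In that case the intersection contains every $x+z$ with $|z|\le r$ and $z\cdot(\xi-x)\ge r|z|/2$. So, for $\Theta$ uniform on the unit sphere,

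$$\ell_r(x)\ge\mathbb P\big(\Theta_1\ge r/(2\sigma)\big).\tag{9}$$

(i) Let $X_1,\dots,X_d$ be independent standard Gaussians. The function $s\mapsto\mathbb P(X_1^2\ge s)$ is convex, so Jensen's inequality gives

$$\mathbb P(\Theta_1\ge d^{-1/2})=\tfrac12\mathbb P\Big(X_1^2\ge\frac1{d-1}\sum_{i\ge2}X_i^2\Big)\ge\tfrac12\mathbb P(X_1^2\ge1)>0.158.$$

(ii) For $r\le\sqrt2\sigma$, combine (9) with Lemma 7. For $\sqrt2\sigma\le r\le4\sigma$,

$$\ell_r(x)\ge(\sqrt2\sigma/r)^d\,\ell_{\sqrt2\sigma}(x)\ge c(\sigma/r)^{d}/\sqrt d\ge c\Lambda(r/\sigma).$$

Finally let $4\sigma\le r\le\operatorname{diam}\Omega$. Some point of $\Omega$ is at distance at least $r/2$ from $x$. By connectedness there are $y_j\in\Omega$ with $|y_j-x|=5\sigma j$ for all integers $0\le j\le r/(10\sigma)$. For each $j$ choose a $\sigma$-ball in $\Omega$ containing $y_j$. These balls are disjoint and lie in $B(x,r)$, so $\ell_r(x)\ge(\sigma/r)^{d-1}/10$. $\square$

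### 2.5 Proof of Lemma 5

The function $\varphi(y)=\max_{\xi\in\mathcal C}(y\cdot\xi-|\xi|^2/2)$ is convex and Lipschitz. Where it is differentiable, $\nabla\varphi(y)$ is the point of $\mathcal C$ nearest to $y$. Let $\varphi_\tau$ be its convolution with a smooth probability density supported in $B(0,\tau)$, and put $v(x)=\nabla\varphi_\tau(x)-x$.

The hypothesis on $a$ gives $r\le\sigma/4$ and $a\le\gamma<1$. Take $\tau$ small enough that $(\sigma+2\tau)^2\le\sigma^2+r^2$.

For $x\in\Omega$, the point $x+v(x)$ is the mean of a probability measure $\mu_x$ on $\mathcal C\cap B(x,\sigma+2\tau)$. Thus $|v(x)|\le2\sigma$, and for all $w\in\mathbb R^d$,

$$\int|x+w-\xi|^2\,d\mu_x(\xi)\le(\sigma+2\tau)^2-2w\cdot v(x)+|w|^2.\tag{10}$$

(i) The matrix $DT_\theta=(1-\theta)I+\theta\nabla^2\varphi_\tau$ is symmetric, with all eigenvalues at least $1-\varepsilon$. So $T_\theta$ is the gradient of a strictly convex function, and is injective. The determinant bound follows from $(1-\varepsilon)^d\ge1-\gamma$.

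(ii) With $w=\theta v(x)$, the right side of (10) is at most $(\sigma+2\tau)^2$. So some $\xi\in\mathcal C$ is within $\sigma+2\tau$ of $T_\theta(x)$.

(iii) Let $z=T_\varepsilon(x)$ with $x\in\Omega$. Let $\mathcal A$ be the event $z+Z\notin\Omega$, and $p=\mathbb P(\mathcal A)$. We may assume $p>a$. For $\xi\in\mathcal C$, put

$$Y_\xi=|z+Z-\xi|^2-\sigma^2.$$

Every $Y_\xi$ is positive on $\mathcal A$. We bound each conditional mean from below, and their $\mu_x$-average from above.

Since $\mathcal A$ is nonempty, $|z-\xi|\ge\sigma-r$. Inside $B(z,r)$, the derivative of $|\cdot-\xi|^2$ in the unit direction of $z-\xi$ is therefore at least $2(\sigma-2r)\ge\sigma$. Integrating along lines in this direction and using Lemma 6,

$$\mathbb P(0<Y_\xi\le y)\le\frac{\nu_{d-1}}{\nu_dr}\cdot\frac y\sigma\le\frac y{2\rho\sigma}.$$

The choice $y=p\rho\sigma$ gives

$$\mathbb E[Y_\xi\mid\mathcal A]\ge p\rho\sigma/2\qquad(\xi\in\mathcal C).\tag{11}$$

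Let $\zeta=\mathbb E[Z\mid\mathcal A]$. By Jensen's inequality and Lemma 6,

$$p\,e^{|\zeta|^2/\rho^2}\le\mathbb Ee^{\zeta\cdot Z/\rho^2}\le e^{|\zeta|^2/(2\rho^2)},$$

so $|\zeta|^2\le2\rho^2\log(1/p)$. Apply (10) with $w=\varepsilon v+Z$, where $v=v(x)$, and then maximize over $v$:

$$\begin{aligned}\int\mathbb E[Y_\xi\mid\mathcal A]\,d\mu_x(\xi)&\le2r^2-(2\varepsilon-\varepsilon^2)|v|^2-2(1-\varepsilon)\,\zeta\cdot v\\&\le2r^2+\frac{|\zeta|^2}{2\varepsilon}\le2r^2+\frac{\rho^2\log(1/p)}\varepsilon.\end{aligned}$$

Compare this with (11). Since $r^2/(\rho\sigma)=a$, $\rho/(\varepsilon\sigma)=a/\gamma$ and $p>a$,

$$p\le4a+\frac{2a\log(1/p)}\gamma\le4a+2\gamma\le6\gamma.\qquad\square$$

## 3 Additional lemmas

The first two lemmas are standard.

**Lemma 6.** *The density of $Z_1$ is at most $\nu_{d-1}/(\nu_dr)\le1/(\sqrt{2\pi}\rho)$, and $\kappa_dr\asymp\rho$. For $w\in\mathbb R^d$ and $s\ge0$,*

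$$\mathbb Ee^{w\cdot Z}\le e^{\rho^2|w|^2/2},\qquad\mathbb P(Z_1>s)\le e^{-s^2/(2\rho^2)}.$$

*Proof.* Gautschi's inequality gives $\sqrt{d/(2\pi)}\le\nu_{d-1}/\nu_d\le\sqrt{(d+2)/(2\pi)}$, which proves the first two claims. For the others, expand the exponential using

$$\mathbb EZ_1^{2k}=\frac{(2k-1)!!\,r^{2k}}{(d+2)(d+4)\cdots(d+2k)}\le(2k-1)!!\,\rho^{2k},$$

and apply Chernoff's bound. $\square$

**Lemma 7.** *If $\Theta$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then for $0\le s<1$,*

$$\mathbb P(\Theta_1\ge s)\asymp\frac{(1-s^2)^{(n-1)/2}}{1+s\sqrt n}.$$

*Proof.* The density of $\Theta_1$ is $c_n(1-x^2)^{(n-3)/2}$ with $c_n\asymp\sqrt n$. Substituting $1-x^2=(1-s^2)e^{-2y/(n-1)}$ gives

$$\mathbb P(\Theta_1\ge s)=\frac{c_n(1-s^2)^{(n-1)/2}}{n-1}\int_0^\infty\frac{e^{-y}}{x(y)}\,dy.$$

Since $x(y)^2\asymp s^2+\min\{1,y/n\}$, the integral is of order $1/(s+n^{-1/2})$. $\square$

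**Lemma 8.** *We have $\Psi_d(1/2)=2$. Moreover, with $J=1+d(t^{-1/d}-1)\ge1+\log(1/t)$,*

$$J\le\Psi_d(t)\le\psi_d(1/2,t)\le2J.$$

*Proof.* By convexity, $\psi_d(u,1/2)=\frac1{1-u}\int_u^{2-u}s^{1/d-1}ds\ge2$, with limit $2$ as $u\to1$. By concavity,

$$\big(u+(1-u)/t\big)^{1/d}\ge u+(1-u)t^{-1/d},\qquad u^{1/d}\le1-(1-u)/d.$$

Subtracting gives $\psi_d(u,t)\ge J$. Finally, $\psi_d(1/2,t)\le2d(t^{-1/d}-2^{-1/d})\le2J$. $\square$

## 4 Optimality

### 4.1 Pinched cones

Write $Z=(Z_1,Z')$, and let $W$ be independent of $Z$ and uniform on the ball of radius $R$ in $\mathbb R^{d-1}$. An infinite cylinder of radius $R$ has mean local conductance $\bar\ell(R)$ and flow $F(R)$ per unit cross-section, where

$$\bar\ell(R)=\mathbb P(|W+Z'|\le R),\qquad F(R)=\mathbb E\big[(Z_1)_+\mathbf 1\{|W+Z'|\le R\}\big].$$

Both functions are continuous and nondecreasing. As $R\to\infty$ they tend to $1$ and $\kappa_dr$.

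We take the truncated cones that are extremal in [11], pinch them at the cut, and widen them elsewhere.

**Lemma 9.** *Let $L\ge1$, $0<u<1$ and $R>\sigma$. Suppose $R_*:=u^{1/d}L^{1/(d-1)}R>\sigma$. Then*

$$\Phi^*\le\frac{\psi_d(u,t)\,F(R)}{r\,\bar\ell(LR_*)}.$$

*Proof.* Fix $0<t'<t$. If $L>1$, take $L_1\in(1,L)$ close to $L$; if $L=1$, take $L_1=1$. Set

$$R_0=L_1^{1/(d-1)}R,\qquad R_-=u^{1/d}R_0>\sigma,\qquad R_+=\big(u+(1-u)/t'\big)^{1/d}R_0.$$

Let $k(s)=R_-+(R_+-R_-)s$, and define $s_0\in(0,1)$ by $k(s_0)=R_0$. Then

$$\int_0^{s_0}k^{d-1}=\frac{R_0^{d-1}}{\psi_d(u,t')}=t'\int_0^1k^{d-1}.\tag{12}$$

*The embedding.* Start with the truncated cone $\{(x,w):0\le x\le D,\ |w|\le k(x/D)\}$. Close each end by the spherical cap tangent to the cone along the rim. The result is a convex body $K$ with $D_K=D+O(1)$ as $D\to\infty$.

Choose a smooth $\chi:\mathbb R\to[L_1^{-1/(d-1)},L_1]$ such that:

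- $\chi=1$ outside a compact subset of $(0,1)$;
- $\chi(s_0)=L_1^{-1/(d-1)}$, and $\chi k>\sigma$ on $[0,1]$;
- $\chi=L_1$ on $[0,1]$ outside a set of measure $\epsilon$.

To meet the second condition, let $\chi$ fall below $1$ only very near $s_0$. Define

$$g(x,w)=\Big(\int_0^x\chi(y/D)^{1-d}dy,\ \chi(x/D)\,w\Big),\qquad\Omega=g(K).$$

The map $g$ is a diffeomorphism with Jacobian $1$, and $\|Dg\|_{\rm op}\le L_1+O(1/D)$ on $K$. It is the identity when $L=1$. So Assumption 1 holds for large $D$.

*The image is a $\sigma$-expansion.* We can write $\Omega=\{(y,w):|w|^2\le P(y)\}$, with $P$ continuously differentiable and piecewise smooth on $\mathbb R$. Here $P''=-2$ on and beyond the caps, and $P''=O(D^{-2})$ between them. For large $D$, and all $y,y_0$, it follows that

$$P(y)\ge P(y_0)+P'(y_0)(y-y_0)-(y-y_0)^2.$$

Thus the slice of $\Omega$ at $y_0$ lies in a ball contained in $\Omega$, of squared radius $P(y_0)+P'(y_0)^2/4\ge\sigma^2$. Hence $\Omega=\mathcal C_\sigma$ for $\mathcal C=\{\xi:B(\xi,\sigma)\subset\Omega\}$.

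*The cut.* Take $S=g(K\cap\{x\le s_0D\})$. For $0<s<1$, near the image of the slice $x=sD$, the set $\Omega$ converges as $D\to\infty$ to a cylinder of radius $\chi(s)k(s)$. Since $g$ preserves volume, bounded convergence gives

$$\mathcal Q\to\nu_{d-1}R^{d-1}F(R),\qquad\frac1D\int_S\ell_r\to\nu_{d-1}\int_0^{s_0}k^{d-1}\,\bar\ell(\chi k).$$

The second formula also holds with $\Omega$ and $1$ in place of $S$ and $s_0$.

As $\epsilon\to0$, $\bar\ell(\chi k)$ tends in $L^1[0,1]$ to the nondecreasing function $\bar\ell(L_1k)$. By (12), the limiting value of $\pi(S)$ is at most $t'$. So $\pi(S)\le t$ for small $\epsilon$ and then large $D$. Using (12) again,

$$\Phi^*\le\frac L{L_1}\cdot\frac{\psi_d(u,t')F(R)}{r\,\bar\ell(L_1R_-)}.$$

Let $L_1\to L$ and $t'\to t$. $\square$

### 4.2 Proof of Theorem 3(a) and (b)

For (a), let $R\to\infty$ in Lemma 9 and take the infimum over $u$.

For (b), take $u=1/2$ and let $R\downarrow\sigma$. Since $L\ge2$, we have $R_*>R$. By Lemma 8, and Lemma 4(ii) applied to the cylinder of radius $L\sigma$,

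$$\Phi^*\le\frac{2\Psi_d(t)F(\sigma)}{r\,\bar\ell(L\sigma)}\le\frac{C\,\Psi_d(t)F(\sigma)}{r\,\Lambda(r/(L\sigma))}.$$

It remains to estimate $F(\sigma)$. Write $b,M,\Lambda$ for the values at $r/\sigma$. Given $|Z'|=y$, the probability that $|W+Z'|\le\sigma$ is $2\mathbb P(W_1\ge y/2)$. The variable $W_1/\sigma$ has the law of $\Theta_1$ in Lemma 7 with $n=d+1$. Integrating out $Z_1$ and passing to polar coordinates,

$$F(\sigma)\le\frac{Cd^{3/2}}{r^d}\int_0^{\min\{r,2\sigma\}}(r^2-y^2)\,y^{d-2}\,\frac{(1-y^2/(4\sigma^2))^{d/2}}{1+y\sqrt d/\sigma}\,dy.\tag{13}$$

On this range $y\sqrt{1-y^2/(4\sigma^2)}\le rb$, and the range has length at most $2rb$. Hence $F(\sigma)\le Cd^{3/2}rb^{d-1}\le Cd^2r\Lambda$, which proves the claim for $r>\sigma$.

Now let $r\le\sigma$. If $d\le5$, then $F(\sigma)\le r\le Cr\Lambda/\sqrt d$. If $d\ge6$, put $y=rx$ in (13) and use

$$1-\frac{y^2}{4\sigma^2}\le b^2\Big(1+\frac{1-x^2}3\Big)\le b^2x^{-2/3},\qquad1+\frac{y\sqrt d}\sigma\ge xM.$$

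This gives

$$F(\sigma)\le Cd^{3/2}r\Lambda\int_0^1(1-x^2)x^{2d/3-3}dx\le\frac{Cr\Lambda}{\sqrt d}.\qquad\square$$

### 4.3 Proof of Theorem 3(c)

Scale so that $\rho=1$. For $\beta\ge3$, let

$$p=e^{-\beta^2},\qquad w(y)=\min\{1,\ p\,e^{(|y|-\beta)_+/p}\}.$$

Then $w=p$ on $[-\beta,\beta]$, and $w(y)=1$ for $|y|\ge\beta+1/\beta$. Choose a ball $B'\subset\mathbb R^{d-2}$ so large that it contains at least a quarter of every ball of radius at most $r$ centered in $B'$. Let $\phi$ solve $\phi'=1/w(\phi)$ with $\phi(0)=0$. For large $D$, set

$$K=[-D,D]\times[-1,1]\times B',\qquad g(x_1,x_2,x')=\big(\phi(x_1),\,w(\phi(x_1))x_2,\,x'\big).$$

The map $g$ is injective and preserves measure. Since $|w'|\le w/p$, it is Lipschitz with constant $L=2/p$. Its image is $\Omega=\Omega_2\times B'$, where

$$\Omega_2=\{(y_1,y_2):|y_1|\le\phi(D),\ |y_2|\le w(y_1)\}.$$

*Local conductance.* From any point of $\Omega_2$, a standard planar Gaussian step lands in $\Omega_2\cap\{|y_1|\ge\beta+1/\beta\}$ with probability at least $ce^{-\beta^2/2}/\beta$. As $d\to\infty$, the first two coordinates of a uniform point of $B(0,r_-)$ converge to this Gaussian in total variation. Given those coordinates, the others are uniform in a ball of radius at most $r$. So for $d\ge d_0(\beta)$,

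$$\ell_{r_-}\ge\lambda:=c_0e^{-\beta^2/2}/\beta\quad\text{on }\Omega,$$

with $c_0$ universal. Every sufficiently small $\lambda$ arises in this way, and $\beta\asymp\sqrt{\log(1/\lambda)}$. The same reasoning gives $\ell_r\ge c$ where $|y_1|\ge\beta+1/\beta$.

*The cut.* Let $S=\Omega\cap\{y_1\le0\}$, and let $V$ be the volume of $B'$. Then $\pi(S)=1/2$ and $\int_S\ell_r\ge cDV$. The density of $(Z_1,Z_2)$ at $z$ is

$$\frac d{2\pi(d+2)}\Big(1-\frac{|z|^2}{d+2}\Big)_+^{(d-2)/2}\le Ce^{-|z|^2/2}.$$

Cover $\Omega_2$ by the thin strip $\{|y_2|\le p\}$ and the wide parts $\{|y_1|\ge\beta,\ |y_2|\le1\}$. For a standard Gaussian $X$, let $I(x)=\mathbb E(X-x)_+\le Ce^{-x^2/2}/(1+x^2)$. Count the crossings with two, one and no endpoints in the thin strip:

$$\mathcal Q\le CV\big(p^2I(0)+pI(\beta)+I(2\beta)\big)\le CVp\lambda/\beta.$$

For large $D$ we have $D_K\le3D$. Therefore

$$\widetilde\Phi(1/2)\le\frac{Cp\lambda}{\beta D}\le\frac{C\lambda}{\beta LD_K}.\qquad\square$$

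## 5 Notation

- $|x|$ is the Euclidean norm, and $s_+=\max\{s,0\}$.
- $DT$ is the Jacobian matrix of $T$, and $\|\cdot\|_{\rm op}$ is the operator norm.
- $\operatorname{Per}(A;\operatorname{int}K)$ is the perimeter of $A$ relative to the interior of $K$.
- $\operatorname{Cov}K$ is the covariance matrix of the uniform law on $K$.
- $X\asymp Y$ means $cY\le X\le CY$. The constants $c,C$ may change between occurrences.

## References

[1] Y. Abbasi-Yadkori. Fast mixing random walks and regularity of incompressible vector fields. arXiv:1611.09252, 2016.

[2] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, and A. Malek. Hit-and-Run for sampling and planning in non-convex spaces. In *AISTATS*, pages 888–895, 2017.

[3] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959, 2022.

[4] P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

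[5] A. Green. Notes for the week of 3/20/19 – 3/27/19. Manuscript, May 2019.

[6] A. Green, S. Balakrishnan, and R. J. Tibshirani. Statistical guarantees for local spectral clustering on random neighborhood graphs. *Journal of Machine Learning Research*, 22(247):1–71, 2021.

[7] R. Kannan, L. Lovász, and R. Montenegro. Blocking conductance and mixing in random walks. *Combinatorics, Probability and Computing*, 15, 2006.

[8] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11, 1997.

[9] M. Kneser. Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5, 1951.

[10] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

[11] E. Milman. Sharp isoperimetric inequalities and model spaces for the curvature-dimension-diameter condition. *Journal of the European Mathematical Society*, 17, 2015. arXiv:1108.4609.

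[12] J. Neeman. Testing surface area with arbitrary accuracy. In *STOC*, 2014. arXiv:1309.1387.

[13] S. Vempala. Geometric random walks: a survey. In *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.
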